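# Purely Private Convex Optimization at the Rate of Mean Estimation, for Every Set of Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Since the work of Hardt and Talwar, the error of mean estimation under pure differential privacy has been understood through the geometry of the set containing the data. Convex optimization has lacked a comparable theory: even for sparse gradients, the published upper and lower bounds have different exponents. Here we determine, for every symmetric convex set of gradients, the minimax excess risk of $\epsilon$-differentially private convex optimization over domains in the Euclidean unit ball. The rate is given by the entropy numbers of the set and equals the minimax error of mean estimation on that set. Both statements hold up to a factor polylogarithmic in $\epsilon n$ and independent of the dimension. The losses need not be smooth. We also treat the population risk, and we derive explicit rates for sparse, $\ell_q$-bounded and ellipsoidal gradients.

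## 1 Introduction

### 1.1 Background on private learning with structured gradients

Consider minimizing the average of $n$ convex losses over the unit ball of $\mathbb R^d$ under $\epsilon$-differential privacy [1]. If the gradients are only known to have norm at most one, the optimal excess risk is of order $\min\{1,d/(\epsilon n)\}$ [2]. This is uninformative once $d$ exceeds $\epsilon n$.

Often more is known. Gradients of embedding models are sparse, and gradients of other large models concentrate near a few directions. Under approximate differential privacy, such structure removes most of the dependence on $d$ [3, 4].

The pure case is less well understood. For $s$-sparse gradients, Ghazi et al. [3] obtained excess risk of order $(s\log d/(\epsilon n))^{1/3}$, whereas the mean of sparse vectors can be estimated with error $(s\log d/(\epsilon n))^{1/2}$. They conjectured that optimization admits the rates of mean estimation. We ask this question for an arbitrary set of gradients: what is the optimal risk, and can optimization be much harder than estimating a mean?

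### 1.2 Purely private methods for mean estimation and convex optimization

For mean estimation with large $n$, Hardt and Talwar [5] and Bhaskara et al. [6] gave mechanisms that are optimal for every set, up to powers of $\log d$. Nikolov, Talwar and Zhang [7] studied small $n$, with factors that also depend on the size of the data universe. Nikolov [8] obtained Gaussian width bounds. He also matched the optimal sample complexity of every set up to a factor roughly inverse to the target error. All these mechanisms use the linearity of the mean.

For optimization, objective perturbation adds a random linear term to a regularized risk [9, 10]. Yu et al. [11] matched the noise to an $\ell_1$ bound on the gradients, and Awan and Slavković [12] treated general norms. These analyses control a Jacobian, so they require smooth losses with low-rank Hessians. Gopi, Lee and Liu [13] avoid smoothness by sampling from a regularized Gibbs distribution, but their guarantee is Gaussian rather than pure privacy.

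For statistical queries, Fitzsimons [14] and Zou [15] recently improved a cube-root rate to a square-root rate under pure privacy. The former takes an envelope of densities, and the latter perturbs the input of a sampler. We use relatives of both devices.

In Section 2, we state the minimax rates. In Section 3, we show that a hidden linear perturbation, matched to the set of gradients, makes Gibbs sampling purely private. This remains true when only some coordinates are sampled and the others are minimized out, so different subspaces can be sampled at different temperatures. In Section 4, we construct suitable subspaces for an arbitrary set of gradients. Section 5 works out examples, including the conjecture of [3].

## 2 Purely private convex optimization

We first fix notation. A data set is a tuple $D=(\xi_1,\dots,\xi_n)$, and $D\sim D'$ means that one record has been replaced.

**Definition 1 (pure differential privacy).** A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\mathbb P(\mathcal M(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in S)$ whenever $D\sim D'$ and $S$ is measurable.

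We write $\|\cdot\|$ for the Euclidean norm and $B$ for its unit ball. The letters $c,C$ denote positive absolute constants, and $g$ denotes a standard Gaussian vector. A *body* is a compact, convex, origin-symmetric set, possibly with empty interior. The support function and Gaussian width of a body $H$ are
$$h_H(x)=\max_{v\in H}\langle v,x\rangle,\qquad w(H)=\mathbb E\,h_H(g).$$

**Definition 2 ($H$-Lipschitz function).** A function $f$ is $H$-Lipschitz if $f(x)-f(y)\le h_H(x-y)$ throughout its domain.

A convex function that has a subgradient in $H$ at every point is $H$-Lipschitz.

Fix a body $G\ne\{0\}$ in $\mathbb R^d$, and let $R=\max_{v\in G}\|v\|$. A *problem with gradients in $G$* consists of a compact convex set $\Theta\subseteq B$ and a loss $\ell(\theta;\xi)$ that is convex and $G$-Lipschitz in $\theta\in\Theta$. Put $F_D=\frac1n\sum_i\ell(\cdot;\xi_i)$. We consider three minimax errors over $\epsilon$-differentially private mechanisms.

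- $\mathrm{ERM}(G)$ is the minimax value of $\mathbb E F_D(\hat\theta)-\min_\Theta F_D$, with $\hat\theta\in\Theta$, for the hardest problem with gradients in $G$.
- $\mathrm{SCO}(G)$ is the same quantity for the population risk, when the records are i.i.d. from an unknown distribution.
- $\mathrm{Mean}(G)$ is the minimax value of $\mathbb E\|\hat\mu-\frac1n\sum_i\xi_i\|$ over $D\in G^n$.

The entropy number $e_k(G)$ is the least $r$ such that $2^k$ balls of radius $r$, centered in $G$, cover $G$.

**Theorem 3.** *Let $0<\epsilon\le1$ and $m=\lfloor\epsilon n\rfloor\ge1$. Put*
$$L=1+\lceil\log_2m\rceil,\qquad \alpha=\max_{1\le k\le m}\frac km\,e_k(G).$$
*Then*
$$c\,\alpha\le \mathrm{ERM}(G)\le CL^{11/2}\alpha,\qquad c\,\alpha\le \mathrm{Mean}(G)\le CL^{11/2}\alpha,$$
$$c\Big(\alpha+\frac R{\sqrt n}\Big)\le \mathrm{SCO}(G)\le C\Big(L^{11/2}\alpha+\frac R{\sqrt n}\Big).$$
*The lower bounds for optimization already hold for linear losses on $\Theta=B$.*

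*Proof.* See Section 4 for the upper bounds and A.7 for the lower bounds. ∎

For $G=B$ we have $\alpha\asymp\min\{1,d/(\epsilon n)\}$, which is the rate of [2]. For every $G$, the theorem says that arbitrary convex losses and constraints are at most a polylogarithmic factor harder than linear losses on the ball.

## 3 Perturbing the objective of a sampler

We perturb the regularizer $\frac\lambda2\|\theta\|^2$ by moving its center to a random point. Up to a constant, this adds a random linear term to the objective. The noise we use has a Gaussian core and exponential tails.

**Proposition 4.** *Let $H$ be a body in a Euclidean space $E$, and let $W>0$ satisfy $w(H)\le W$. Write $\|\cdot\|_H$ for the gauge of $H$, and define*
$$U(z)=\min_{a\in E}\Big\{\|a\|_H+\frac{\|z-a\|^2}{8W^2}\Big\}.$$
*Then $\nabla U$ is $(2W)^{-2}$-Lipschitz, and $h_H(\nabla U)\le1$ everywhere. A random vector $Z$ with density proportional to $e^{-U}$ satisfies*
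$$\mathbb E\|Z\|^2\le C\dim(E)\,W^2,\qquad \mathbb E\,h_H(Z)\le CW^2 .$$

*Proof.* See A.2. ∎

We denote this distribution by $\mathsf Z(H,W)$. The next result is the basis of our privacy guarantees.

**Proposition 5.** *Let $E=E'\oplus E''$ be an orthogonal decomposition, let $H\subset E$ be a body, and let the losses be convex and $H$-Lipschitz on $E$. Let $Z$ have density proportional to $e^{-U}$, with $U$ differentiable. Suppose that, for a linear map $M$ and a number $b$,*
$$U(z+a)\le U(z)+\langle\nabla U(z),a\rangle+\tfrac12\|Ma\|^2,\qquad h_H(\nabla U(z))\le b,\qquad w(MH)\le b$$
*for all $z,a\in E$. For $\lambda,\tau>0$ and $x\in E'$, put*
$$\Psi(x,z)=\min_{y\in E''}\Big\{F_D(x+y)+\frac\lambda2\|x+y-z\|^2\Big\}.$$
*Draw $Z$, and release only a sample from the density on $E'$ proportional to $\exp(-\Psi(\cdot,Z)/(\lambda\tau^2))$. This mechanism is $\epsilon_0$-differentially private with*
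$$\epsilon_0=\frac{C_*}{\lambda n}\Big(\frac{w(H)}\tau+b\Big),$$
*where $C_*$ is an absolute constant.*

*Proof.* See A.3. ∎

Conditioned on any released point, however unlikely, the hidden center $Z$ tends to lie where that point is a typical sample. This is why the privacy loss is bounded at every output.

Algorithm 1 applies Proposition 5 to one subspace at a time. Given an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_I$, let $d_i=\dim E_i$. Let $P_i$ and $Q_i$ be the orthogonal projections onto $E_i$ and onto $E_{\ge i}=E_i\oplus\dots\oplus E_I$, respectively. We write $\theta_{<i}=\theta_1+\dots+\theta_{i-1}$.

---

**Algorithm 1** Blockwise Perturbed Sampling

**Require:** A data set $D$ with losses convex and $H$-Lipschitz on $\mathbb R^d$; subspaces $E_1,\dots,E_I$; positive numbers $W_i\ge w(Q_iH)$; parameters $\lambda,\epsilon>0$.

**Ensure:** An approximate minimizer $\hat\theta$ of $V(\theta)=F_D(\theta)+\frac\lambda2\|\theta\|^2$.

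1. Set $b=\lambda n\epsilon/(2C_*I)$ and $\tau_i=W_i/b$.
2. For $i=1,\dots,I$:
   - Draw fresh independent $Z_j\sim\mathsf Z(P_jH,W_j)$ in $E_j$ for $j\ge i$, and set $Z=\frac Ib\sum_{j\ge i}Z_j$.
   - Sample $\theta_i\in E_i$ with density proportional to
$$x\mapsto\exp\Big(-\frac1{\lambda\tau_i^2}\min_{y\in E_{\ge i+1}}\Big\{F_D(\theta_{<i}+x+y)+\frac\lambda2\|x+y-Z\|^2\Big\}\Big).$$
3. Let $\hat u$ minimize $\frac\lambda2\|u\|^2+h_H(u-\theta_I)$ over $u\in E_I$.
4. **Return** $\hat\theta=\theta_{<I}+\hat u$.

---

**Theorem 6.** *The output of Algorithm 1 satisfies $\epsilon$-differential privacy.*

*Proof.* Fix $\theta_{<i}$. The losses $x\mapsto\ell(\theta_{<i}+x;\xi)$ are $Q_iH$-Lipschitz on $E_{\ge i}$. Projections do not increase Gaussian width, so $w(P_jH)\le W_j$.

The potential of $Z$ is $U(z)=\sum_{j\ge i}U_j(\frac bIP_jz)$, with $U_j$ as in Proposition 4. Hence $h_{Q_iH}(\nabla U)\le b$. The smoothness condition of Proposition 5 holds with $M=\sum_{j\ge i}\frac{b}{2IW_j}P_j$, and
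$$w(MQ_iH)\le\sum_{j\ge i}\frac{b\,w(P_jH)}{2IW_j}\le b.$$
Stage $i$ therefore has privacy parameter at most $2C_*b/(\lambda n)=\epsilon/I$. Composition and post-processing complete the proof. ∎

### 3.1 Accuracy of Algorithm 1

The last subspace is treated differently from the others, and its dimension does not enter the error.

**Theorem 7.** *Algorithm 1 satisfies $\mathbb E V(\hat\theta)-\min V\le C\beta^2/\lambda$, where*
$$\beta^2=\frac{I^5}{(\epsilon n)^2}\sum_{i<I}d_iW_i^2+\frac{I^3}{\epsilon n}\,W_I^2. \tag{1}$$

*Proof.* See A.4. ∎

This bound controls all three minimax errors. For the population risk we use the localization method of Feldman, Koren and Talwar [16].

**Proposition 8.** *Let $K$ be a body with $K\subseteq G\subseteq K+aB$, where $a\ge0$. Let $\beta$ be given by (1) for $H=2K$ and any admissible choice of the $E_i$ and $W_i$. Then*
$$\max\{\mathrm{ERM}(G),\mathrm{Mean}(G)\}\le C(\beta+a),\qquad \mathrm{SCO}(G)\le C(\beta+a+R/\sqrt n).$$

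*Proof.* See A.5. ∎

## 4 Application to an arbitrary set of gradients

It remains to choose $K$ and the subspaces. Call a body an *$(A,m)$-polytope* if

- it is the convex hull of at most $2^{m+1}$ points, and
- for every $1\le k\le m$, it can be covered by $2^k$ balls of radius $A/k$, with arbitrary centers.

Linear contractions preserve both properties.

**Proposition 9.** *For every $(A,m)$-polytope $K\subset\mathbb R^d$, there is an orthogonal decomposition into $I\le L+1$ subspaces such that*
$$d_i\,w(Q_iK)^2\le CL^5A^2\quad(i<I),\qquad w(Q_IK)^2\le CL^8A^2/m .$$

*Proof.* See A.6. ∎

Recursive decompositions for private mean estimation go back to [5]. The closest geometric results are the width estimates of Milman and Pisier [17] and the geometric lemma of Milman and Szarek [18]. Our proof uses Maurey's sampling argument and a truncated form of Pisier's $K$-convexity argument [19]. The truncation keeps the logarithms independent of $d$.

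*Proof of the upper bounds in Theorem 3.* Put $A=m\alpha$. Since $e_m(G)\le\alpha$, the set $G$ contains an $\alpha$-net $S$ with at most $2^m$ points. Then $K=\operatorname{conv}(S\cup-S)$ is an $(A,m)$-polytope, and $K\subseteq G\subseteq K+\alpha B$.

Use the subspaces of Proposition 9 for $H=2K$. Since $I\le2L$ and $m\le\epsilon n$, equation (1) gives
$$\beta^2\le C\,\frac{L^5\cdot L\cdot L^5A^2}{m^2}+C\,\frac{L^3\cdot L^8A^2}{m^2}\le CL^{11}\alpha^2 .$$
Now apply Proposition 8 with $a=\alpha$. ∎

## 5 Application to sparse and other structured gradients

Trivial decompositions already give a bound with no logarithmic loss.

**Corollary 10.** *For every body $G$,*
$$\mathrm{ERM}(G)\le C\,w(G)\min\Big\{\frac1{\sqrt{\epsilon n}},\frac{\sqrt d}{\epsilon n}\Big\}.$$
*The same bound holds for $\mathrm{SCO}(G)$ after adding $CR/\sqrt n$.*

*Proof.* Apply Proposition 8 with $K=G$ and $a=0$. For the first term, take $I=1$. For the second, take $E_1=\mathbb R^d$ and $E_2=\{0\}$, with $W_2$ arbitrarily small. ∎

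This extends Nikolov's width bound for means [8, Theorem 2] to all convex losses.

**Sparse gradients.** The convex hull of the $s$-sparse unit vectors has width at most $C\sqrt{s\log(ed/s)}$. Hence
$$\mathrm{ERM}(G)\le C\min\Big\{\sqrt{\frac{s\log(ed/s)}{\epsilon n}},\ \frac{\sqrt{sd\log(ed/s)}}{\epsilon n}\Big\}.$$
The corresponding bounds in [3] are $(s\log d/(\epsilon n))^{1/3}$ and $d/(\epsilon n)$. Both of our terms match the mean estimation rates of [3] up to logarithms, as conjectured there.

**Gradients bounded in $\ell_q$.** Let $G$ be the unit ball of $\ell_q$, with $1\le q\le2$. Schütt [20] showed that
$$e_k(G)\asymp\begin{cases}\min\{1,(\log(1+d/k)/k)^{1/q-1/2}\},&k\le d,\\ 2^{-k/d}d^{1/2-1/q},&k>d.\end{cases}$$
The rate in Theorem 3 is therefore
$$\alpha\asymp\begin{cases}\min\{1,(\log(1+d/m)/m)^{1/q-1/2}\},&m\le d,\\ d^{3/2-1/q}/m,&m>d.\end{cases}$$
For every $q<2$, the high-dimensional rate depends on $d$ only logarithmically. When $q>1$, Corollary 10 does not show this, because $w(G)$ grows as a power of $d$.

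**Ellipsoids.** Suppose $G$ has semi-axes $j^{-\gamma}$, $j=1,\dots,d$, for a fixed $\gamma>0$, and let $d\ge m$. Then $e_k(G)\asymp k^{-\gamma}$ for $k\le d$, so $\alpha\asymp(\epsilon n)^{-\min\{\gamma,1\}}$.

## 6 Conclusions

We have shown that the cost of pure privacy in convex optimization over Euclidean domains is determined by the entropy numbers of the set of gradients. The upper bound combines a hidden linear perturbation, blockwise sampling, and a decomposition adapted to that set.

The result has three limitations. We have not optimized the factor $L^{11/2}$. We make no claim about running time, since the general construction uses a net of exponential size. Finally, the equivalence between linear and convex losses does not extend to every shape of domain. On the $\ell_1$ ball with $\ell_\infty$-bounded gradients, linear losses cost $O(\log d/(\epsilon n))$, while non-smooth losses require polynomial dependence on $d$ [21].

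## A Proofs

### A.1 Results used in the proofs

Let $H$ be a body. It lies in the ball of radius $\sqrt{\pi/2}\,w(H)$, because $h_H(g)\ge|\langle v,g\rangle|$ for each $v\in H$. We also use the following standard results.

- **(F1) Gaussian comparison [22].** If $\|Mx\|\le\|M'x\|$ for all $x$, then $w(MH)\le w(M'H)$. Any $r$-separated set $S\subseteq H$ satisfies $r\sqrt{\log|S|}\le Cw(H)$. The largest absolute value among $N$ standard normal variables has $L_2$ norm at most $C\sqrt{\log(2N)}$.
- **(F2) Talagrand's comparison theorem [22].** If $\mathbb Ee^{\langle a,X\rangle}\le\exp(\frac12\|Ma\|^2+\frac12\|M'a\|^2)$ for all $a$, then $\mathbb E\,h_H(X)\le C(w(MH)+w(M'H))$.
- **(F3) McMullen–Vitale inequality [23].** $\mathbb E\exp\big(\max_{a\in H}\{\langle a,g\rangle-\frac12\|a\|^2\}\big)\le e^{w(H)}$.
- **(F4) Prékopa's theorem [24].** Marginals of log-concave functions are log-concave.
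- **(F5) Stability [25].** Suppose the losses are convex and $R$-Lipschitz in the Euclidean norm. Let $\bar\theta$ minimize the empirical risk of $n$ i.i.d. records plus $\frac\lambda2\|\theta-\theta_0\|^2$. For every fixed $u$, the population risk $F$ satisfies $\mathbb EF(\bar\theta)-F(u)\le\frac\lambda2\|u-\theta_0\|^2+CR^2/(\lambda n)$.

### A.2 Proof of Proposition 4

Put $\sigma=2W$, and let $a(z)$ be the minimizer defining $U(z)$. Since $U$ is a Moreau envelope, its gradient $\nabla U(z)=(z-a(z))/\sigma^2$ is $\sigma^{-2}$-Lipschitz. This vector is a subgradient of the gauge at $a(z)$, so $h_H(\nabla U)\le1$.

We have $U(z)\le\|z\|^2/(2\sigma^2)$, so $\int e^{-U}$ is at least the Gaussian normalizing constant. Let $\phi_\sigma$ be the density of $\sigma g$. For every integer $j\ge1$, (F3) gives
$$\mathbb P\big(j-1\le\|a(Z)\|_H<j\big)\le e^{1-j}\int\max_{a\in jH}\phi_\sigma(z-a)\,dz\le e^{1-j}e^{jW/\sigma}=e^{1-j/2}.$$
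Thus $\mathbb E\|a(Z)\|_H^2\le C$. Since $H\subseteq CWB$, it follows that $\mathbb E\|a(Z)\|^2\le CW^2$ and $\mathbb E\,h_H(a(Z))\le CW^2$.

Integration by parts gives $\mathbb E\|\nabla U(Z)\|^2=\mathbb E\operatorname{tr}\nabla^2U(Z)\le\dim(E)/\sigma^2$. Both moment bounds now follow from $Z=\sigma^2\nabla U(Z)+a(Z)$. ∎

### A.3 Proof of Proposition 5

Fix $D\sim D'$. Put $\Delta=F_{D'}-F_D$ and $F_t=F_D+t\Delta$ for $t\in[0,1]$. Each $F_t$ is convex, and
$$|\Delta(u)-\Delta(u')|\le\tfrac2n\,h_H(u-u'). \tag{2}$$

Run the mechanism with $F_t$ in place of $F_D$, and let $p_t(x\mid z)$ be the conditional density of its output. Let $X(x,z)=x+y$, where $y$ is the unique minimizer defining $\Psi(x,z)$. Put $\mu(z)=\int X(x,z)\,p_t(x\mid z)\,dx$. We suppress the dependence of $X$ and $\mu$ on $t$.

We first record some regularity. Let $z'$ be the $E'$ component of $z$. Since $F_t$ is Lipschitz in the Euclidean norm, $\Psi(x,z)-\frac\lambda2\|x-z'\|^2$ is Lipschitz in $x$. Consequently, for a finite $\kappa$ independent of $t,x,z$,
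$$\|X(x,z)-z\|\le\|x-z'\|+\kappa,\qquad p_t(x\mid z)\le\kappa\,e^{-\|x-z'\|^2/(4\tau^2)}.$$
These bounds justify the differentiations under integrals below. Derivatives of minima are given by Danskin's theorem.

*Step 1: concentration given the center.* Write $\log p_t(x\mid z)=\varphi(x,z)-\Lambda(z)$, where
$$\varphi(x,z)=\frac1{\tau^2}\max_{y\in E''}\Big\{\langle z,x+y\rangle-\frac{\|x+y\|^2}2-\frac{F_t(x+y)}\lambda\Big\},\qquad \Lambda(z)=\log\int e^{\varphi(x,z)}dx.$$
The function $\varphi$ is convex in $z$, with gradient $X/\tau^2$. Hence
$$\varphi(x,z+a)\ge\varphi(x,z)+\langle a,X(x,z)\rangle/\tau^2. \tag{3}$$
The function $\Psi$ is jointly convex. By (F4), $\Lambda(z)-\|z\|^2/(2\tau^2)=\log\int e^{-\Psi(x,z)/(\lambda\tau^2)}dx$ is concave. Since $\nabla\Lambda=\mu/\tau^2$,
$$\Lambda(z+a)\le\Lambda(z)+\langle a,\mu(z)\rangle/\tau^2+\|a\|^2/(2\tau^2). \tag{4}$$

Let $x'\sim p_t(\cdot\mid z)$. Exponentiate (3), integrate over $x$, and apply (4), both with $\tau^2a$ in place of $a$. This gives $\mathbb Ee^{\langle a,X(x',z)-\mu(z)\rangle}\le e^{\tau^2\|a\|^2/2}$. By (F2),
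$$\mathbb E\,h_H\big(X(x',z)-\mu(z)\big)\le C\tau\,w(H)\qquad\text{for every }z. \tag{5}$$

*Step 2: concentration given the output.* Fix any $x\in E'$. The posterior density of the center is $\pi(z)\propto e^{-U(z)}p_t(x\mid z)$. Put
$$S(z)=\frac{X(x,z)-\mu(z)}{\tau^2}-\nabla U(z).$$
By (3), (4) and the smoothness of $U$,
$$\pi(z+a)\ge\pi(z)\exp\Big(\langle a,S(z)\rangle-\frac{\|a\|^2}{2\tau^2}-\frac{\|Ma\|^2}2\Big).$$
The left side integrates to one over $z$. Therefore
$$\mathbb E_\pi e^{\langle a,S\rangle}\le\exp\Big(\frac{\|a\|^2}{2\tau^2}+\frac{\|Ma\|^2}2\Big).$$
Now (F2) gives $\mathbb E_\pi h_H(S)\le C(w(H)/\tau+b)$. Since $h_H(\nabla U)\le b$,
$$\mathbb E_\pi\,h_H\big(X(x,Z)-\mu(Z)\big)\le C\tau^2\Big(\frac{w(H)}\tau+b\Big)\qquad\text{for every }x. \tag{6}$$

*Step 3: the privacy loss.* We have $\partial_t\Psi=\Delta(X)$, so
$$\partial_t\log p_t(x\mid z)=-\frac1{\lambda\tau^2}\Big(\Delta(X(x,z))-\mathbb E\,\Delta(X(x',z))\Big).$$
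By (2), the absolute value of this derivative is at most
$$\frac2{n\lambda\tau^2}\Big(h_H\big(X(x,z)-\mu(z)\big)+\mathbb E\,h_H\big(X(x',z)-\mu(z)\big)\Big).$$
The output density $p_t(x)=\mathbb E\,p_t(x\mid Z)$ satisfies $\partial_t\log p_t(x)=\mathbb E_\pi\,\partial_t\log p_t(x\mid Z)$. Using (5) and (6), we obtain
$$|\partial_t\log p_t(x)|\le\frac{C_*}{\lambda n}\Big(\frac{w(H)}\tau+b\Big)$$
for all $x$ and $t$. Integrating over $t\in[0,1]$ proves the claim. ∎

### A.4 Proof of Theorem 7

Condition on $\theta_{<i}$. On $E_{\ge i}$, define
$$f(x)=F_D(\theta_{<i}+x),\qquad V_i(x)=f(x)+\tfrac\lambda2\|x\|^2,$$
and let $x^*$ minimize $V_i$. Put $v_i=\min_{x\in E_{\ge i}}V(\theta_{<i}+x)$. Then $v_1=\min V$ and $v_i=V_i(x^*)+\frac\lambda2\|\theta_{<i}\|^2$.

*Stages $i<I$.* Let $\Gamma(x)=f(x)+\frac\lambda2\|x-Z\|^2$. Let $X$ minimize $\Gamma$ among the points with $E_i$ component $\theta_i$, and put $\rho=\Gamma(X)-\min\Gamma$.

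If $x\in\mathbb R^k$ has density proportional to $e^{-\Psi/T}$, where $\Psi$ is finite and convex with minimizer $x_0$, then convexity and integration by parts give
$$\mathbb E\Psi(x)-\Psi(x_0)\le\mathbb E\langle\nabla\Psi(x),x-x_0\rangle=kT.$$
Hence $\mathbb E\rho\le d_i\lambda\tau_i^2$.

Write $Z=Z'+Z''$ with $Z''=P_IZ$, and let $X'=X-Z''$. We have $\Gamma(X)\le\Gamma(x^*+Z'')+\rho$. Applying the Lipschitz property of $f$ on both sides gives
$$f(X')+\tfrac\lambda2\|X'-Z'\|^2\le f(x^*)+\tfrac\lambda2\|x^*-Z'\|^2+\rho+2h_H(Z'').$$
Equivalently,
$$V_i(X')-V_i(x^*)\le\rho+2h_H(Z'')+\lambda\langle Z',X'-x^*\rangle .$$
By strong convexity, the last term is at most
$$\lambda\|Z'\|^2+\tfrac\lambda4\|X'-x^*\|^2\le\lambda\|Z'\|^2+\tfrac12\big(V_i(X')-V_i(x^*)\big).$$
The $E_i$ component of $X'$ is $\theta_i$, so
$$v_{i+1}-v_i\le V_i(X')-V_i(x^*)\le2\rho+4h_H(Z'')+2\lambda\|Z'\|^2.$$
Proposition 4 now gives
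$$\mathbb E(v_{i+1}-v_i)\le C\lambda\,\frac{I^2}{b^2}\sum_{j<I}d_jW_j^2+C\,\frac Ib\,W_I^2. \tag{7}$$

*Stage $I$.* Condition also on $Z$. Write $\tau=\tau_I$, let $p$ be the conditional law of $\theta_I$, and let $\mu$ be its mean. Comparing $\hat u$ with $u=\mu-Z$ in line 3 of the algorithm gives
$$\begin{aligned}V_I(\hat u)&\le f(\theta_I)+h_H(\hat u-\theta_I)+\tfrac\lambda2\|\hat u\|^2\\&\le f(\theta_I)+\tfrac\lambda2\|\mu-Z\|^2+h_H(\theta_I-\mu)+h_H(Z).\end{aligned}$$

By the Gibbs variational principle, $p$ minimizes
$$q\mapsto\mathbb E_qf+\lambda\tau^2\,\mathrm{KL}\big(q\,\|\,\mathcal N(Z,\tau^2\mathrm{Id})\big).$$
At $q=p$, the divergence is at least $\|\mu-Z\|^2/(2\tau^2)$. Comparing with $q=\mathcal N(x^*+Z,\tau^2\mathrm{Id})$ yields
$$\mathbb E_pf+\tfrac\lambda2\|\mu-Z\|^2\le V_I(x^*)+h_H(Z)+\tau W_I .$$
Together with (5) and Proposition 4, these inequalities give
$$\mathbb E\big(V(\hat\theta)-v_I\big)\le2\,\mathbb E\,h_H(Z)+C\tau W_I\le C\,\frac Ib\,W_I^2. \tag{8}$$
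Sum (7) over $i<I$, add (8), and substitute $b=\lambda n\epsilon/(2C_*I)$. ∎

### A.5 Proof of Proposition 8

*Mean estimation.* Replace each record $\xi$ by its nearest point $\xi'\in K$. This changes the mean by at most $a$. Run Algorithm 1 with losses $-\langle\xi',\theta\rangle$ and $\lambda=1$. Then $V(\theta)-\min V$ is half the squared distance from $\theta$ to the new mean, and Theorem 7 gives the claim.

*Removing the constraint.* Let $\Pi\theta$ be the minimizer of $h_K(\theta-u)$ over $u\in\Theta$ that has least Euclidean norm. Projection in the dual norm is also used in [3]. For $\theta\in\mathbb R^d$, define
$$\ell'(\theta;\xi)=\min_{u\in\Theta}\{\ell(u;\xi)+h_K(\theta-u)\},\qquad \tilde\ell(\theta;\xi)=\ell'(\theta;\xi)+h_K(\theta-\Pi\theta).$$
Both summands of $\tilde\ell$ are convex and $K$-Lipschitz. Since $h_G(x)\le h_K(x)+a\|x\|$ and $\Theta\subseteq B$, we have $\ell-2a\le\ell'\le\ell$ on $\Theta$. Therefore
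$$\tilde\ell\le\ell\ \text{ on }\Theta,\qquad \ell(\Pi\theta;\xi)\le\tilde\ell(\theta;\xi)+2a\ \text{ on }\mathbb R^d.$$
It thus suffices to find a point of $\mathbb R^d$ that competes with $\Theta$ under the $2K$-Lipschitz loss $\tilde\ell$, and then to apply $\Pi$.

*Empirical risk.* By Theorem 7, the expected excess $\tilde\ell$-risk of Algorithm 1 relative to $\Theta$ is at most $\lambda/2+C\beta^2/\lambda$. Take $\lambda=\beta$.

*Population risk.* The case $n=1$ is trivial, so let $J=\lfloor\log_2n\rfloor\ge1$. Form disjoint batches of sizes $n_j=\lfloor n2^{-j}\rfloor$ for $1\le j\le J$. Put $\lambda_j=8^j\lambda$ and $\theta^{(0)}=0$.

Obtain $\theta^{(j)}$ by running Algorithm 1 on batch $j$ with parameter $\lambda_j$, after translating the origin to $\theta^{(j-1)}$. Each record is used in at most one run, so the procedure is $\epsilon$-differentially private.

Let $\bar\theta^{(j)}$ be the exact regularized minimizer in run $j$. Since $n/n_j\le2^{j+1}$, Theorem 7 and strong convexity give
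$$\mathbb E\|\theta^{(j)}-\bar\theta^{(j)}\|^2\le C4^j\beta^2/\lambda_j^2.$$
Let $\tilde F$ be the population risk of $\tilde\ell$, and let $\bar\theta^{(0)}$ minimize it over $\Theta$. Apply (F5) in run $j$ with $u=\bar\theta^{(j-1)}$, conditionally on the earlier runs. Summing over $j$,
$$\begin{aligned}\mathbb E\tilde F(\theta^{(J)})-\tilde F(\bar\theta^{(0)})&\le C\lambda+C\sum_{j=1}^J\Big(\frac{4^j\beta^2}{\lambda_j}+\frac{2^jR^2}{\lambda_jn}\Big)+\frac{C2^JR\beta}{\lambda_J}\\&\le C\Big(\lambda+\frac{\beta^2+R^2/n}\lambda\Big).\end{aligned}$$
Take $\lambda=\beta+R/\sqrt n$. ∎

### A.6 Proof of Proposition 9

For a random vector $Y$, write $\|Y\|_{L_2}=(\mathbb E\|Y\|^2)^{1/2}$. In the next two lemmas, $Y$ may depend on $g$ in any way.

**Lemma 11.** *Let $K$ be an $(A,m)$-polytope, and let $Y$ take values in a finite set $T\subseteq tK$. For every integer $1\le k\le m$,*
$$\mathbb E\langle Y,g\rangle\le C\sqrt k\,\|Y\|_{L_2}+CtA\Big(\frac1{\sqrt k}+\frac{\sqrt{\log(2|T|)}}m\Big).$$
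*In particular, $w(K)\le CA$.*

*Proof.* Let $l$ range over $k,2k,4k,\dots,l_*$, where $m/2<l_*\le m$. Let $c_l(y)$ be the center nearest to $y$ in a cover of $tK$ by $2^l$ balls of radius $tA/l$. Decompose
$$Y=c_k(Y)+\sum_{l<l_*}\big(c_{2l}(Y)-c_l(Y)\big)+\big(Y-c_{l_*}(Y)\big).$$
We bound the contribution of each part with (F1).

- The first term has at most $2^k$ possible directions. By Cauchy–Schwarz, it contributes at most $C\sqrt k\,(\|Y\|_{L_2}+tA/k)$.
- The term indexed by $l$ takes at most $2^{3l}$ values, each of norm at most $2tA/l$. It contributes at most $CtA/\sqrt l$.
- The last term takes at most $|T|$ values, each of norm at most $2tA/m$.

Summing proves the inequality. For the final claim, two balls of radius $A$ cover every segment in $K$, so $K\subseteq2AB$. Take $k=t=1$, and let $Y$ be the vertex maximizing $\langle\cdot,g\rangle$. ∎

**Lemma 12.** *Let $K$ be an $(A,m)$-polytope with $w(K)\le W$, and let $Y$ take values in $K$. For every integer $1\le k\le m$,*
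$$\mathbb E\langle Y,g\rangle\le C\sqrt k\Big(\|Y\|_{L_2}+W\sqrt{L/m}\Big)+CL^{3/2}A/\sqrt k .$$

*Proof.* Let $S$ be the vertex set, and note that $2m\le2^L<4m$. By (F1), for $0\le i<L$ there is a $CW2^{-i/2}$-net $S_i\subseteq S$ with at most $2^{2^i}$ points. Put $S_L=S$ and $S_{-1}=\{0\}$.

Write each vertex as the sum of the differences between its nearest points in consecutive nets. The differences at level $i\in\{0,\dots,L\}$ form a set $T_i\subseteq2K$. This set has at most $2^{2^{i+1}}$ elements, each of norm at most $CW2^{-i/2}$. By convexity, $Y=\sum_{i=0}^LY_i$ with $Y_i\in\operatorname{conv}T_i$.

Given $(Y,g)$, replace each $Y_i$ by the average of $2^{L-i}$ independent random elements of $T_i$ with mean $Y_i$. Do this independently across levels, and call the resulting sum $Y'$. Then
$$\mathbb E\langle Y',g\rangle=\mathbb E\langle Y,g\rangle,\qquad \mathbb E\|Y'-Y\|^2\le\sum_{i=0}^L\frac{CW^22^{-i}}{2^{L-i}}\le\frac{CLW^2}m .$$
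Moreover, $Y'$ lies in a fixed finite set $T\subseteq2(L+1)K$ with
$$\log_2|T|\le(L+1)2^{L+1}\le CLm.$$
Apply Lemma 11 to $Y'$. ∎

**Lemma 13.** *There is an absolute constant $C_0$ with the following property. Let $K$ be an $(A,m)$-polytope with $W=w(K)\ge C_0L^4A/\sqrt m$. Then there is an orthogonal projection $P$ such that*
$$\dim\ker P\le CL^5A^2/W^2,\qquad w(PK)\le W/2.$$

*Proof.* For a large constant $C_1$, put
$$k=\lceil C_1L^5A^2/W^2\rceil,\qquad \gamma=W/(C_1k).$$
Since $W\le CA$, we have $k\le2C_1L^5A^2/W^2\le2C_1m/(C_0^2L^3)$. In particular, $k\le m$ when $C_0$ is large.

*Step 1: an extremal contraction.* Let $M$ minimize
$$w(MK)-\gamma\log|\det M|$$
over invertible linear contractions. The minimum is attained, because the contractions form a compact set and the objective diverges near singular maps. Comparison with the identity gives $-\log|\det M|\le W/\gamma=C_1k$. Thus at most $C_1k/\log2$ singular values of $M$ are below $1/2$.

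Let $\ker P$ be the span of the corresponding right singular vectors. Then $\|Px\|\le2\|Mx\|$, so $w(PK)\le2w(MK)$ by (F1). It remains to show that the $(A,m)$-polytope $K'=MK$ satisfies $w(K')\le W/4$.

*Step 2: the optimality condition.* Let $x(g)$ be the almost surely unique maximizer of $\langle\cdot,g\rangle$ over $K'$, and put $J=\mathbb E[x(g)g^{\mathsf T}]$. This matrix is the Hessian at zero of the smooth convex function $u\mapsto\mathbb E\,h_{K'}(u+g)$. It is therefore symmetric and positive semidefinite. Also, $\operatorname{tr}J=w(K')\le W$.

For a unit vector $v$ and small $t>0$, the map $(\mathrm{Id}-tvv^{\mathsf T})M$ is a contraction. The right derivative of the objective along this curve at $t=0$ is $\gamma-v^{\mathsf T}Jv$, which must be nonnegative. Hence $J\preceq\gamma\,\mathrm{Id}$, and
$$\mathbb E\|Jg\|^2=\operatorname{tr}J^2\le\gamma W. \tag{9}$$

*Step 3: extracting the linear part of $x$.* Expand $x=\sum_{q\ge0}x_q$ into Hermite components, so that $x_1(g)=Jg$. Let $g'$ be an independent copy of $g$. For $|t|\le1$,
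$$\sum_qt^qx_q(g)=\mathbb E\big[x\big(tg+\sqrt{1-t^2}\,g'\big)\,\big|\,g\big]\in K'.$$

Bernstein's inequality gives $|p'(0)|\le2L\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $L$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most one, with $\int p\,d\nu=p'(0)/(2L)$ for all such $p$. Define
$$Y=\int\sum_qt^qx_q(g)\,d\nu(t)=\frac{Jg}{2L}+\sum_{q>L}b_qx_q(g),\qquad b_q=\int t^q\,d\nu(t).$$
For $q>L$ we have $|b_q|\le2^{-q}\le1/m$.

Since $K'$ is symmetric and convex, $Y\in K'$. Using orthogonality of the Hermite components, (9), and $K'\subseteq CWB$, we get
$$\mathbb E\langle Y,g\rangle=\frac{w(K')}{2L},\qquad \|Y\|_{L_2}\le\frac{\sqrt{\gamma W}}{2L}+\frac{CW}m .$$
Lemma 12, applied to $K'$, now yields
$$w(K')\le C\Big(\sqrt{k\gamma W}+L^{3/2}W\sqrt{\frac km}+\frac{L^{5/2}A}{\sqrt k}\Big)\le CW\Big(\frac2{\sqrt{C_1}}+\frac{\sqrt{2C_1}}{C_0}\Big).$$
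Here $C$ does not depend on $C_0$ or $C_1$. Choosing first $C_1$ and then $C_0$ large makes the right side at most $W/4$. ∎

*Proof of Proposition 9.* Start with $Q_1=\mathrm{Id}$. While $w(Q_iK)\ge C_0L^4A/\sqrt m$, apply Lemma 13 to $Q_iK$ inside the range of $Q_i$, and let $E_i$ be the kernel it provides. When the width falls below this threshold, let $E_I$ be the remaining subspace.

The width starts at no more than $CA$ and at least halves at each step. Taking $C_0\ge C$, there are at most $1+\frac12\log_2m\le L$ steps. The stated bounds follow from Lemma 13 and the stopping rule. ∎

### A.7 Proof of the lower bounds in Theorem 3

We use a packing argument as in [2, 5], applied at several scales. Take $\Theta=B$ and $\ell(\theta;\xi)=-\langle\xi,\theta\rangle$ for $\xi\in G$. Normalizing an estimate of the mean gives an excess empirical risk of at most twice the estimation error. It is therefore enough to treat optimization.

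The term $R/\sqrt n$ is the classical non-private lower bound for records $\pm v$ with $\|v\|=R$ [26]. Suppose now that an $\epsilon$-differentially private mechanism has worst-case excess risk at most $\eta>0$. We show that $\eta\ge c\alpha$.

For $v\in G$ and an integer $1\le r\le n$, form a data set with $X$ copies of $v$ and zeros elsewhere. For the empirical risk, take $X=r$. For the population risk, let each record equal $v$ independently with probability $r/n$. In both cases $\mathbb EX=r$, and the excess risk of $\theta$ is $\frac rn\Delta_v(\theta)$, where
$$\Delta_v(\theta)=\|v\|-\langle v,\theta\rangle\ge0.$$
Let $\mathbb P_0$ be the law of the output on the all-zero data set. Choose $k$ attaining the maximum that defines $\alpha$, and write $\rho_0=e_k(G)$.

*Bounded $k$.* Take $\|v\|=R$ and $r=\lceil1/\epsilon\rceil$. Group privacy and Jensen's inequality give
$$\mathbb E_0\Delta_{\pm v}\le e^{\epsilon r}\eta n/r\le e^2\epsilon n\eta.$$
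Since $\Delta_v+\Delta_{-v}=2R$, we get $\eta\ge cR/m$. As $\alpha\le kR/m$, this proves the claim whenever $k$ is bounded by an absolute constant.

*Large $k$.* We may assume $512\eta\le\rho_0$, since $\rho_0\ge\alpha$. For $\rho\ge\rho_0$, let $M(\rho)$ be the largest number of points of $G\cap\frac\rho2B$ whose pairwise distances exceed $\rho/4$.

Take such a family, and let $r=\lceil512\eta n/\rho\rceil\le n$. For each point $v$ of the family, Markov's inequality shows that the event $\mathcal E_v=\{\Delta_v\le\rho/256\}$ has probability at least $1/2$ on the corresponding data. Since $\mathbb P(X>4r)\le1/4$, group privacy gives
$$\mathbb P_0(\mathcal E_v)\ge\tfrac14e^{-4\epsilon r}.$$

On $\mathcal E_v$ we have $\big\|v-\|v\|\theta\big\|^2\le2\|v\|\Delta_v(\theta)\le(\rho/16)^2$. Thus two points of the family whose norms differ by at most $\rho/8$ have disjoint events. The norms lie in $[0,\rho/2]$, so each $\theta$ belongs to at most four events. It follows that $M(\rho)\le16e^{4\epsilon r}$, and hence
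$$\log M(\rho)\le7+2048\,\epsilon n\eta/\rho. \tag{10}$$

Let $N(\rho)$ be the least number of balls of radius $\rho$, centered in $G$, that cover $G$. For $x\in G$, the map $y\mapsto(y-x)/2$ sends $G\cap(x+\rho B)$ into $G\cap\frac\rho2B$. Taking a maximal separated set within each ball of a cover therefore gives $N(\rho/2)\le N(\rho)M(\rho)$.

We have $N(\rho_0/2)>2^k$ and $N(R)=1$. Moreover, $R\le2e_1(G)\le2k\rho_0$ by the choice of $k$. Apply (10) at $\rho=2^j\rho_0$, from $j=0$ until $\rho$ first reaches $R$. Summing gives
$$k\log2\le7\log_2(8k)+4096\,\epsilon n\eta/\rho_0 .$$
When $k$ exceeds an absolute constant, this implies $\eta\ge ck\rho_0/(\epsilon n)\ge c\alpha/2$. ∎
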